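\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{{\cal P}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{A Square-Root Bound for Transforms Between Projective Lattices of Different Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the codes of one lattice can be represented in another, with all distances preserved up to a scale and a factor $D$ called the distortion. Let $q$ be a power of a prime $p$. We prove that every map from the subspace lattice of $\F_q^n$ to a finite dimensional subspace lattice of another characteristic has distortion at least $c\sqrt n$. Here $c>0$ depends only on $p$, and the dimension of the target is unrestricted. Hence the projective spaces over one finite field can be represented over another with bounded distortion exactly when the characteristics agree. For a finite geometric modular target whose projective factors of characteristic $p$ have height at most $m$, where $m\ge3$, the bound is $c\min\{\sqrt n,n/m\}$. This is optimal up to the constant when $\sqrt n\le m\le n$. We also represent the subgroup lattice of an abelian group of order $p^n$ and fixed exponent by subspaces over $\F_p$, in exponential dimension, with distortion $O(\sqrt n)$.

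\emph{Key words and phrases}: Subspace codes, modular lattices, distortion, linear rank inequalities, submodular functions, Gray map.
\end{abstract}

\section{Introduction}

Error correction in random network coding is modeled in \cite{KK} by codes whose words are subspaces of $\F_q^n$, under the metric
\begin{equation}
d_S(U,W)=\dim(U+W)-\dim(U\cap W).
\end{equation}
The same formula defines a metric on any modular lattice of finite height \cite{KS}. This includes the Hamming metric and the submodule metric of physical-layer network coding \cite{GR}.

Pai and Rajan \cite{PR} call a subset of such a lattice a \emph{lattice scheme}. They call a distance preserving map from a code to a lattice a \emph{transform}. They trace a difference between binary codes and subspace codes to the failure of the distributive law, and they ask which other families of codes their framework covers. This raises the question of how many really different geometries the framework contains. A Hamming space has a transform into a projective space over any field. Is some one family of projective spaces, say the binary one, rich enough to represent all the others, if we allow a constant factor of error and any dimension? We show that the answer is no.

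It is known that the characteristic matters for linear network codes \cite{DFZ05}. There are linear rank inequalities that depend on it \cite{BKL,DFZ15}, and it can cause polynomial gaps in index coding \cite{LS,BKL}. Those results concern rates and joint dimensions of several subspaces. An approximate transform controls only pairs, and only up to a factor. It need not respect the order, the joins or the meets. The Fourier method of Khot and Naor \cite{KN} handles such maps when the target is a Hamming space. Nonpositive curvature restricts the metrics of all modular lattices \cite{CCHO,EMN}, and for that very reason it cannot separate one of them from another. We know of no earlier unbounded lower bound on the distortion between projective spaces over two finite fields when the target dimension is unrestricted.

Let $q$ be a power of a prime $p$. The results are as follows, with $c>0$ depending only on $p$.
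\begin{enumerate}
\item Every transform of the subspace lattice of $\F_q^n$ into a subspace lattice of another characteristic has distortion at least $c\sqrt n$. The target may also be the submodule lattice of any module of finite length on which $p$ acts invertibly (Theorem~\ref{thm_main}). Between finite fields, bounded distortion is therefore possible only when distortion $1$ is (Corollary~\ref{cor_fields}).
\item We treat every finite geometric modular target, which is the class of lattices used in \cite{PR}. If its projective factors of characteristic $p$ have height at most $m$, where $m\ge3$, the distortion is at least $c\min\{\sqrt n,n/m\}$. For $\sqrt n\le m\le n$ this is attained up to the constant (Corollary~\ref{cor_geom}).
\item We construct an approximate Gray map for submodule codes. The subgroup lattice of an abelian group of order $p^n$ and exponent $E$ has a transform of distortion at most $28(E-1)\sqrt n$ into a subspace lattice over $\F_p$ (Theorem~\ref{thm_gray}). For $\Z_4^n$ this is $O(\sqrt n)$, whereas a Hamming target forces $\Omega(n)$.
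\end{enumerate}
The main tool is a sharp-order inequality for symmetric submodular functions (Lemma~\ref{lem_sep}). We do not determine the exact order of the distortion in 1). It lies between $c\sqrt n$ and $n$.

Section~\ref{sec_prelim} collects the known facts that we use. Section~\ref{sec_trans} defines approximate transforms and treats equal characteristics. The lower bound is proved in Section~\ref{sec_bound}, and the Gray map is constructed in Section~\ref{sec_gray}.

{\it Notations:} $\PP_q(n)$ is the lattice of subspaces of $\F_q^n$. For a module $M$ of finite length, $\Sub(M)$ is its lattice of submodules. For a subset $S$ of a finite set $X$, $S^c$ is the complement and $1_S\in\mathbb R^X$ is the indicator vector. We say that $S$ \emph{separates} two points if it contains exactly one of them. The rank of a matrix is $\rk$, and $\Ex$ denotes expectation. Characters of finite abelian groups are complex valued.

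\section{Preliminaries}
\label{sec_prelim}

All lattices below are modular and of finite height. The height function $h$ satisfies $h(x\vee y)+h(x\wedge y)=h(x)+h(y)$, and
\[
d_h(x,y)=h(x\vee y)-h(x\wedge y)
\]
is a metric \cite{Birkhoff}. Its values are at most the height of the lattice. On a direct product, $d_h$ is the sum of the metrics of the factors.

\begin{example}
In $\Sub(M)$ the height is the composition length. If $M$ is a vector space, $\Sub(M)$ is called a \emph{projective lattice} and $d_h=d_S$. A product of two-element chains is a \emph{Boolean lattice}, and there $d_h$ is the Hamming distance.
\end{example}

A modular lattice is \emph{geometric} if each element is a join of atoms. The classical decomposition and coordinatization theorems give the following description.

\begin{theorem}[see \cite{Birkhoff}]
\label{thm_decomp}
A finite geometric modular lattice is a direct product of lattices, each of which has height at most $3$ or is isomorphic to some $\PP_{q'}(m)$ with $m\ge4$.
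\end{theorem}

\begin{definition}
A \emph{connectivity function} on a finite set $X$ is a real function $\lambda$ on its subsets such that $\lambda(\emptyset)=0$, $\lambda(S)=\lambda(S^c)$, and
\[
\lambda(S\cup S')+\lambda(S\cap S')\le\lambda(S)+\lambda(S').
\]
Its \emph{Lov\'asz extension} is the function on $\mathbb R^X$ given by
\begin{equation}
\label{eq_lovasz}
\hat\lambda(t)=\int_{-\infty}^{\infty}\lambda(\{x:t_x>\theta\})\,d\theta .
\end{equation}
\end{definition}

\begin{theorem}[\cite{Lovasz}]
\label{thm_lovasz}
The function $\hat\lambda$ is convex, piecewise linear and positively homogeneous. In particular, it is Lipschitz and subadditive.
\end{theorem}

We also need curves with many points.

\begin{theorem}[\cite{GS}]
\label{thm_gs}
Let $Q$ be a square prime power. There are function fields over $\F_Q$ with genera $g_j\to\infty$ and with $N_j$ rational places, such that $g_{j+1}/g_j$ is bounded and $N_j/g_j\to\sqrt Q-1$.
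\end{theorem}

\section{Transforms of Lattice Schemes}
\label{sec_trans}

\begin{definition}
Let $(C,d)$ be a finite metric space with at least two points, and let $L$ be a lattice. A map $T:C\to L$ is a \emph{$D$-transform} if there is a scale $s>0$ such that
\begin{equation}
\label{eq_transform}
s\,d(x,y)\le d_h(T(x),T(y))\le sD\,d(x,y)\qquad\text{for all }x,y\in C.
\end{equation}
The least such $D$ is the \emph{distortion} of $T$.
\end{definition}

The transforms of \cite{PR} are the case $s=D=1$. A $D$-transform of a lattice restricts to a $D$-transform of each scheme in it.

\begin{example}
\label{ex_lift}
Send an $r\times r$ matrix $N$ to the row space of $[\,I\mid N\,]$. This \emph{lifting} \cite{SKK} takes $N$ and $N'$ to subspaces at distance $2\rk(N-N')$. It is a $1$-transform of the rank metric into a projective lattice of height $2r$.
\end{example}

\begin{example}
\label{ex_trivial}
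Send the elements of $\PP_q(n)$ to distinct atoms of a large Boolean or projective lattice. All nonzero distances become $2$, so this is an $n$-transform.
\end{example}

Within one characteristic we can do much better.

\begin{proposition}
\label{prop_same}
\begin{enumerate}
\item If $q$ and $q'$ are powers of the same prime, then $\PP_q(n)$ has a $1$-transform into some $\PP_{q'}(n')$.
\item If $2\le m\le n$, then $\PP_q(n)$ has a $(3n/m)$-transform into $\PP_{q'}(m)$ for some power $q'$ of $q$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Proof of 1): Extend scalars to a finite field containing both fields, and then restrict scalars to $\F_{q'}$. The first step preserves distances. The second multiplies them by a constant.

Proof of 2): The Gram determinant of a subspace is a nonzero polynomial in the entries of a symmetric bilinear form. So over a large extension of $\F_q$ there is such a form that is nondegenerate on every $U\in\PP_q(n)$. Let $P_U$ be the orthogonal projection onto $U$.

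Put $d=d_S(U,W)$ and $r=\rk(P_U-P_W)$. The kernel of $P_U-P_W$ contains $(U\cap W)\oplus(U+W)^\perp$. It meets each of $U$ and $W$ exactly in $U\cap W$. Hence $d/2\le r\le d$.

Let $m'=\lfloor m/2\rfloor$. After enlarging the field, choose matrices $Y$ and $Y'$ of sizes $m'\times n$ and $n\times m'$ such that $Y(P_U-P_W)Y'$ has rank $\min\{r,m'\}$ for all pairs $U,W$. This again asks that finitely many nonzero polynomials do not vanish. Now lift $YP_UY'$. Since
\[
\frac{m}{3n}\,d\le\frac{m'}{n}\,d\le\min\{r,m'\}\le d,
\]
we obtain a $(3n/m)$-transform into $\PP_{q'}(2m')\subseteq\PP_{q'}(m)$.
\end{IEEEproof}

\section{The Square-Root Bound}
\label{sec_bound}

We first prove an inequality for connectivity functions. We then turn it into an inequality between distances that holds whenever $p$ is invertible. Finally, we exhibit a code of characteristic $p$ that violates it by a factor of order $\sqrt n$.

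\begin{lemma}[Separation lemma]
\label{lem_sep}
Let $\lambda$ be a connectivity function on $X$, and let $S_0,S_1,\dots,S_K\subseteq X$. Suppose that every pair separated by $S_0$ is separated by $S_i$ for at least $w\ge1$ indices $i\in\{1,\dots,K\}$. Then
\[
\lambda(S_0)\le\frac1{\sqrt w}\sum_{i=1}^K\lambda(S_i).
\]
\end{lemma}

The case $w=1$ is close to Razborov's bound for submodular complexity measures \cite{Razborov}. The proof uses the Gaussian interpolation behind the Sudakov--Fernique inequality \cite{Fernique} and the supermodular ordering of normal vectors \cite{Muller}.

\begin{IEEEproof}
By \eqref{eq_lovasz}, $\hat\lambda(t)$ does not change when a constant is added to all coordinates of $t$. Applying submodularity to the level sets gives
\[
\hat\lambda(t+\alpha1_{\{x,y\}})+\hat\lambda(t)\le
\hat\lambda(t+\alpha1_{\{x\}})+\hat\lambda(t+\alpha1_{\{y\}})
\]
for $x\ne y$ and $\alpha>0$.

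Let $F$ be the convolution of $\hat\lambda$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. Then $F$ has both of these properties. Since $\hat\lambda$ is Lipschitz, $F$ has bounded first and second derivatives, and $F\to\hat\lambda$ uniformly as $\varepsilon\to0$. The two properties say that
\[
\sum_y\partial_yF=0,\qquad \gamma_{xy}:=-\partial_x\partial_yF\ge0\quad(x\ne y).
\]
Thus $\partial_x^2F=\sum_{y\ne x}\gamma_{xy}$, and the second derivative in a direction $a\in\mathbb R^X$ is
\[
\partial_a^2F=\sum_{\{x,y\}}\gamma_{xy}\,(a_x-a_y)^2 .
\]
Put $a_i=1_{S_i}$. The hypothesis now gives, at every point,
\begin{equation}
\label{eq_hess}
\sum_{i=1}^K\partial_{a_i}^2F\ge w\,\partial_{a_0}^2F .
\end{equation}

Let $\xi_0,\dots,\xi_K$ be independent standard normal variables. For $0\le\tau\le1$ set
\[
Y_\tau=\sqrt\tau\sum_{i=1}^K\xi_ia_i+\sqrt{(1-\tau)w}\;\xi_0a_0 .
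\]
For $0<\tau<1$, Gaussian integration by parts and \eqref{eq_hess} give
\[
\frac{d}{d\tau}\Ex F(Y_\tau)=\frac12\,\Ex\Big[\sum_{i=1}^K\partial_{a_i}^2F(Y_\tau)-w\,\partial_{a_0}^2F(Y_\tau)\Big]\ge0 .
\]
Letting $\varepsilon\to0$, we get $\Ex\hat\lambda(Y_0)\le\Ex\hat\lambda(Y_1)$. The symmetry of $\lambda$ gives $\hat\lambda(\xi1_S)=|\xi|\lambda(S)$ for real $\xi$. Hence, by Theorem~\ref{thm_lovasz},
\[
\sqrt w\,\lambda(S_0)\,\Ex|\xi_0|=\Ex\hat\lambda(Y_0)\le\Ex\hat\lambda(Y_1)\le\sum_{i=1}^K\lambda(S_i)\,\Ex|\xi_i| .
\]
Dividing by $\Ex|\xi_0|$ proves the lemma.
\end{IEEEproof}

For the cut function of a graph, $\sqrt w$ can be replaced by $w$. For connectivity functions that come from subspaces, it cannot.

\begin{example}
\label{ex_rm}
Let $j=2r+1$ and $X=\F_2^j$, and let $U\subseteq\F_2^X$ be the self-dual Reed--Muller code $RM(r,j)$. Write $U_S$ for the subcode supported in $S$, and put $\lambda(S)=\dim U-\dim U_S-\dim U_{S^c}$. This is a connectivity function, as we check in the next proof.

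If $S_0$ is an information set, then so is $S_0^c$, and $\lambda(S_0)=2^{j-1}$. If $S$ is a hyperplane, then $U_S$ and $U_{S^c}$ are copies of $RM(r-1,j-1)$. Hence $\lambda(S)=\binom{2r}{r}\le2^{j-1}/\sqrt j$. For large $j$ the Gilbert--Varshamov bound gives a binary linear code of length $4j$, dimension $j$ and distance $w\ge j/2$. Its coordinates define $4j$ hyperplanes that separate every pair at least $w$ times. For these sets, the two sides of Lemma~\ref{lem_sep} differ by a factor of at most $4\sqrt2$.
\end{example}

For a finite abelian group $A$ and a map $f$ from $A$ to a lattice, put
\[
\Delta_f(a)=\sum_{x\in A}d_h(f(x),f(x+a)).
\]

\begin{theorem}
\label{thm_ineq}
Let $A$ be an elementary abelian $p$-group, and let $B_1,\dots,B_k$ be subgroups of order at most $Q$. Suppose that each nontrivial character of $A$ is nontrivial on $B_i$ for at least $w\ge1$ indices $i$. Then for every map $f:A\to L$ and every $z\in A$,
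\begin{equation}
\label{eq_ineq}
\Delta_f(z)\le\eta\sum_{i=1}^k\sum_{b\in B_i}\Delta_f(b),
\end{equation}
where
\begin{enumerate}
\item $\eta=pQ/\sqrt w$, if $L=\Sub(M)$ for a module $M$ of finite length, over any ring, on which multiplication by $p$ is bijective;
\item $\eta=m/w$, if $L$ has height at most $m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Proof of 1): Let $R$ be the ring. All lengths below are lengths of $R$-modules. Put $\omega=e^{2\pi\mathrm i/p}$ and ${\cal O}=\Z[1/p,\omega]$. For a submodule $N$ of $M$, let $N'=N\otimes_{\Z}\Z[\omega]\cong N^{p-1}$. The map $N\mapsto N'$ multiplies distances by $p-1$. Multiplication by $p$ is injective on $N$, and hence bijective because $N$ has finite length. So ${\cal O}$ acts on $M'$ by $R$-linear maps that preserve every $N'$.

Let $V$ be the module of all functions $A\to M'$. The group ring ${\cal O}[A]$ acts on it by $([a]v)(x)=v(x+a)$. We encode the whole map $f$ in the single submodule
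\[
U=\{v\in V: v(x)\in f(x)'\text{ for all }x\in A\}.
\]
For $\rho\in{\cal O}[A]$, let $\kappa(\rho)$ be the length of $(\rho U+U)/U$. Since ${\cal O}U=U$, we have
\begin{equation}
\label{eq_kappa}
\kappa\Big(\sum_j\alpha_j\rho_j\Big)\le\sum_j\kappa(\rho_j)\qquad(\alpha_j\in{\cal O}).
\end{equation}
The modules $U$ and $[a]U$ have the same length. Therefore
\begin{equation}
\label{eq_kappadelta}
\kappa([a])=\tfrac12\,d_h(U,[a]U)=\tfrac{p-1}2\,\Delta_f(a).
\end{equation}

Let $X$ be the set of characters of $A$. The elements
\[
e_\chi=\frac1{|A|}\sum_{a\in A}\chi(a)^{-1}[a]\qquad(\chi\in X)
\]
are orthogonal idempotents of ${\cal O}[A]$ with sum $1$. This is the step that needs $p$ to be invertible. For $S\subseteq X$ put
\[
e_S=\sum_{\chi\in S}e_\chi,\qquad U_S=U\cap e_SV,\qquad \lambda(S)=\kappa(e_S).
\]
The map $U\to V/U$ induced by $e_S$ has kernel $U_S\oplus U_{S^c}$. Hence
\[
\lambda(S)=h(U)-h(U_S)-h(U_{S^c}).
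\]
We have $U_S\cap U_{S'}=U_{S\cap S'}$ and $U_S+U_{S'}\subseteq U_{S\cup S'}$. So
\[
h(U_S)+h(U_{S'})\le h(U_{S\cap S'})+h(U_{S\cup S'}).
\]
Adding the same inequality for the complements shows that $\lambda$ is a connectivity function.

For each $i$ and each character $\theta$ of $B_i$, let $S_{i,\theta}=\{\chi:\chi|_{B_i}=\theta\}$. Then
\[
e_{S_{i,\theta}}=\frac1{|B_i|}\sum_{b\in B_i}\theta(b)^{-1}[b],
\]
and \eqref{eq_kappa} gives $\lambda(S_{i,\theta})\le\sum_{b\in B_i}\kappa([b])$. Two distinct characters differ on $B_i$ for at least $w$ indices $i$. They are therefore separated by at least $w$ members of the family $(S_{i,\theta})$. By Lemma~\ref{lem_sep}, every $S_0\subseteq X$ satisfies
\begin{equation}
\label{eq_allsets}
\lambda(S_0)\le\frac Q{\sqrt w}\sum_{i=1}^k\sum_{b\in B_i}\kappa([b]).
\end{equation}
Finally, $[z]=\sum_{r=0}^{p-1}\omega^re_{X_r}$, where $X_r=\{\chi:\chi(z)=\omega^r\}$. So $\kappa([z])\le\sum_r\lambda(X_r)$ by \eqref{eq_kappa}. Now \eqref{eq_allsets} and \eqref{eq_kappadelta} give \eqref{eq_ineq}.

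Proof of 2): This is the Fourier argument used in \cite{KN}. Assign orthonormal vectors to the elements of $f(A)$, and let $\phi(x)$ be the vector assigned to $f(x)$. The number of $x$ with $f(x)\ne f(x+a)$ is
\[
\nu(a)=\frac12\sum_x\|\phi(x+a)-\phi(x)\|^2=\sum_\chi\mu_\chi\,|\chi(a)-1|^2 .
\]
The last equality is Parseval's identity, with weights $\mu_\chi\ge0$ that do not depend on $a$. If $\chi$ is nontrivial on $B_i$, then
\[
\sum_{b\in B_i}|\chi(b)-1|^2=2|B_i|\ge4\ge|\chi(z)-1|^2 .
\]
Hence $\sum_i\sum_{b\in B_i}\nu(b)\ge w\,\nu(z)$. Since $\nu(a)\le\Delta_f(a)\le m\,\nu(a)$, we obtain \eqref{eq_ineq}.
\end{IEEEproof}

We next construct the code that violates \eqref{eq_ineq}. Its words are the syndrome matrices that appear in the decoding of algebraic geometry codes \cite{SV}.

\begin{lemma}
\label{lem_code}
Let $Q=p^6$. There are $c_0>0$ and $n_0$, depending only on $p$, with the following property. For each $n\ge n_0$ there are an integer $g$ with $c_0n\le g\le n/12-1$, an $\F_Q$-space $A$ of $(g+1)\times(g+1)$ matrices, and subgroups $B_1,\dots,B_{5g}\subseteq A$ of order $Q$, such that
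\begin{enumerate}
\item every matrix in every $B_i$ has rank at most $1$;
\item some $z\in A$ has rank $g+1$;
\item each nontrivial character of $A$ is nontrivial on $B_i$ for at least $g$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $\sqrt Q-1\ge7$. So Theorem~\ref{thm_gs} gives a function field whose genus $g\ge1$ is in the stated range and which has distinct rational places $P_0,P_1,\dots,P_{5g}$. By the Riemann--Roch theorem, ${\cal L}(2gP_0)$ has a basis $f_0=1,f_1,\dots,f_g$. For $1\le i\le5g$ put
\[
v_i=(f_0(P_i),\dots,f_g(P_i))^{\top},\qquad B_i=\F_Q\,v_iv_i^{\top},
\]
and let $A=\sum_iB_i$. Then 1) holds.

A nonzero function in ${\cal L}(2gP_0)$ has at most $2g$ zeros, so the $v_i$ span $\F_Q^{g+1}$. Summing $v_iv_i^\top$ over a basis chosen among them gives 2).

A nontrivial character of $A$ has the form $\psi\circ\varphi$, where $\psi$ is a fixed nontrivial additive character of $\F_Q$ and $\varphi$ is a nonzero $\F_Q$-linear form on $A$. Write $\varphi(N)=\sum_{j,l}\alpha_{jl}N_{jl}$. Then $\varphi(v_iv_i^\top)$ is the value at $P_i$ of
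\[
\sum_{j,l}\alpha_{jl}f_jf_l\in{\cal L}(4gP_0).
\]
This function is nonzero because $\varphi\ne0$, so it has at most $4g$ zeros. For the remaining indices $i$, of which there are at least $g$, we have $\varphi(B_i)=\F_Q$. This proves 3).
\end{IEEEproof}

\begin{theorem}[Square-root bound]
\label{thm_main}
For each prime $p$ there is $c>0$ with the following property. Let $q$ be a power of $p$, let $n,m\ge1$, and let $T:\PP_q(n)\to L$ be a $D$-transform.
\begin{enumerate}
\item If $L=\Sub(M)$, where $M$ has finite length and multiplication by $p$ is bijective on $M$, then $D\ge c\sqrt n$.
\item If $L$ is a finite product of lattices of height at most $m$, then $D\ge cn/m$.
\item If $L$ is a finite product of lattices of these two kinds, then $D\ge c\min\{\sqrt n,\,n/m\}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $D\ge1$, we may assume $n\ge n_0$ by taking $c$ small. Take $A$, $B_i$ and $z$ from Lemma~\ref{lem_code}. Regard each $x\in A$ as a square matrix of order $6(g+1)$ over $\F_p\subseteq\F_q$. This multiplies ranks by $6$. Lifting as in Example~\ref{ex_lift} gives $\iota:A\to\PP_q(n)$ with
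\[
d_S(\iota(x),\iota(y))=12\rk(x-y),
\]
the rank being taken over $\F_Q$. Put $f=T\circ\iota$. By \eqref{eq_transform},
\[
\Delta_f(z)\ge12s(g+1)|A|,\qquad \Delta_f(b)\le12sD|A|\quad(b\in B_i).
\]

Theorem~\ref{thm_ineq} applies to each factor of $L$, with $w=g$. Summing over the factors gives \eqref{eq_ineq} for $f$. Here $\eta=pQ/\sqrt g$ in case 1), $\eta=m/g$ in case 2), and $\eta$ is the larger of the two in case 3). The right side of \eqref{eq_ineq} has $5gQ$ terms. Hence $g+1\le5gQ\eta D$, and so
\[
D\ge\frac1{5Q\eta}.
\]
As $g\ge c_0n$, all three bounds follow.
\end{IEEEproof}

\begin{remark}
The proof uses $T$ only on the lifted linear rank-metric code $\iota(A)$, which has at most $Q^{5g}\le p^{3n}$ words. The bounds therefore hold already for one constant dimension code, and also for the space of square matrices with the rank metric.

Since $d_S(U,W)=2\dim(U+W)-\dim U-\dim W$, part 1) of Theorem~\ref{thm_ineq} is a linear rank inequality in which no term involves more than two subspaces. It holds in every characteristic other than $p$. In characteristic $p$ it fails by a factor of order $\sqrt n$.
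\end{remark}

\begin{corollary}
\label{cor_fields}
For prime powers $q$ and $q'$, the following are equivalent.
\begin{enumerate}
\item The fields $\F_q$ and $\F_{q'}$ have the same characteristic.
\item Every $\PP_q(n)$ has a $1$-transform into a projective lattice over $\F_{q'}$.
\item The lattices $\PP_q(n)$ have transforms of distortion $o(\sqrt n)$ into projective lattices over $\F_{q'}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Proposition~\ref{prop_same} shows that 1) implies 2), and 2) clearly implies 3). Part 1) of Theorem~\ref{thm_main} shows that 3) implies 1).
\end{IEEEproof}

\begin{corollary}
\label{cor_geom}
Let $q$ be a power of $p$ and let $m\ge3$. Consider the finite geometric modular lattices in which every projective direct factor of characteristic $p$ has height at most $m$. Let $D_q(n,m)$ be the infimum of the distortions of transforms of $\PP_q(n)$ into such lattices. Then $D_q(n,m)\ge c\min\{\sqrt n,n/m\}$. If also $\sqrt n\le m\le n$, then
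\[
c\,\frac nm\le D_q(n,m)\le3\,\frac nm .
\]
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm_decomp}, part 3) of Theorem~\ref{thm_main} applies to each of these lattices. The upper bound is part 2) of Proposition~\ref{prop_same}.
\end{IEEEproof}

In this range a single factor of characteristic $p$ is optimal up to a constant. Further factors of other characteristics give no better order, whatever their number and size.

\section{An Approximate Gray Map}
\label{sec_gray}

The Gray map turns codes over $\Z_4$ with the Lee metric into binary codes \cite{Hammons}. We give an approximate analogue that turns submodule codes over $\Z_{p^s}$ into subspace codes over $\F_p$. It is built from powers of augmentation ideals. For elementary abelian $2$-groups these powers are the Reed--Muller codes \cite{Berman}.

We need to know that a filtration of a modular group algebra has no large layer. The reduction to antichains below is the one used for Dilworth numbers of rings \cite{Watanabe}.

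\begin{lemma}
\label{lem_layer}
Let $G$ be an abelian group of order $p^a$, and let $\mathfrak m$ be the augmentation ideal of $\F_p[G]$. If $J,J'$ are ideals with $\mathfrak mJ\subseteq J'\subseteq J$, then
\[
\dim(J/J')\le\beta_a|G|,\qquad\text{where }\beta_a=\sqrt{\frac3{2(a+1)}} .
\]
\end{lemma}

\begin{IEEEproof}
Write $\F_p[G]=\F_p[x_1,\dots,x_r]/(x_1^{p^{s_1}},\dots,x_r^{p^{s_r}})$, with $\mathfrak m=(x_1,\dots,x_r)$. Order the monomials lexicographically. Let $\operatorname{in}(J)$ be the set of smallest monomials of the nonzero elements of $J$. It has $\dim J$ members. Every nonzero proper monomial multiple of a member lies in $\operatorname{in}(J')$. So $\operatorname{in}(J)\setminus\operatorname{in}(J')$ is an antichain for divisibility, of size $\dim(J/J')$. Writing the exponents in base $p$ turns it into an antichain in $\{0,\dots,p-1\}^a$.

Split $\{0,\dots,p-1\}$ into consecutive pairs and at most one singleton. This splits the grid into Boolean cubes. By Sperner's theorem, an antichain has density at most $(j+1)^{-1/2}$ in a cube of dimension $j$. The dimension $j$ of the cube through a uniform random point is binomial, with $a$ trials and success probability at least $2/3$. Hence $\Ex(j+1)^{-1}\le3/(2(a+1))$, and $\Ex(j+1)^{-1/2}\le\beta_a$ by Jensen's inequality.
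\end{IEEEproof}

\begin{theorem}
\label{thm_gray}
Let $G$ be an abelian group of order $p^n>1$ and exponent $E$. For a subgroup $H$, let $I_H$ be the ideal of $\F_p[G]$ generated by the elements $[g]-1$ with $g\in H$. Put $\Theta=(E-1)n$ and
\[
T(H)=I_H\oplus I_H^2\oplus\dots\oplus I_H^{\Theta}\subseteq\F_p[G]^{\oplus\Theta}.
\]
Then for subgroups $H,K$ at distance $d$,
\[
\frac{|G|}{28}\sqrt d\le d_S(T(H),T(K))\le(E-1)|G|\,d .
\]
In particular, $T$ is a $28(E-1)\sqrt n$-transform of $\Sub(G)$.
\end{theorem}

\begin{IEEEproof}
Write $R_H=\F_p[H]$ and $R=R_G$. Each subgroup has at most $n$ generators, and $([g]-1)^E=0$. So $I_H^\theta=0$ for $\theta>\Theta$, and
\[
d_S(T(H),T(K))=\sum_{\theta\ge1}d_S(I_H^\theta,I_K^\theta).
\]

For the upper bound, the triangle inequality reduces us to the case where $H$ has index $p$ in $K$. Then $I_K=I_H+([g]-1)R$ for some $g$. Hence
\[
I_H^\theta\subseteq I_K^\theta\subseteq I_H^{\theta-E+1},
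\]
where a nonpositive power means $R$. The sum of $\dim(I_H^{\theta-E+1}/I_H^\theta)$ over $\theta\ge1$ telescopes to $(E-1)|G|$, as required.

For the lower bound, let $d\ge1$. Since $R$ is free over $R_{H+K}$, of rank $[G:H+K]$, we may assume $G=H+K$. Put $Z=H\cap K$ and $|H/Z|=p^a$. By symmetry we may assume $a\ge d/2$.

Choose a chain of ideals $0=N_0\subset N_1\subset\dots\subset N_{|Z|}=R_Z$ with one-dimensional quotients. As $R$ is free over $R_Z$, multiplication by an element of $N_j\setminus N_{j-1}$ gives an isomorphism
\[
R/I_Z=\F_p[H/Z]\otimes\F_p[K/Z]\;\longrightarrow\;N_jR/N_{j-1}R .
\]
For a subspace $W\subseteq R$, let $W_j$ be the image of $W\cap N_jR$ in this quotient. Then $\sum_j\dim W_j=\dim W$ and $(W\cap W')_j\subseteq W_j\cap W'_j$. Therefore
\begin{equation}
\label{eq_graded}
d_S(W,W')\ge\sum_jd_S(W_j,W'_j).
\end{equation}

Both $I_H^\theta$ and $N_jR$ are extended from ideals of $R_H$, and coset representatives of $Z$ in $K$ form a basis of $R$ over $R_H$. The same holds with $H$ and $K$ exchanged. It follows that, for fixed $j$,
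\[
(I_H^\theta)_j=J_\theta\otimes\F_p[K/Z],\qquad
(I_K^\theta)_j=\F_p[H/Z]\otimes J'_\theta .
\]
Here $(J_\theta)_{\theta\ge0}$ and $(J'_\theta)_{\theta\ge0}$ are chains of ideals that decrease from the whole algebra to zero. The augmentation ideal of $\F_p[H/Z]$ maps $J_\theta$ into $J_{\theta+1}$.

Take bases adapted to these two chains, and pick one vector from each, uniformly and independently. Let $Y$ be the largest $\theta$ for which $J_\theta$ contains the first vector. Define $Y'$ in the same way from the second. Counting in the tensor product basis gives
\begin{equation}
\label{eq_levels}
\sum_{\theta\ge1}d_S\big((I_H^\theta)_j,(I_K^\theta)_j\big)=|G/Z|\;\Ex|Y-Y'| .
\end{equation}
By Lemma~\ref{lem_layer}, $Y$ takes each value with probability at most $\beta=\beta_a\le\sqrt3/2$. Hence
\[
\Ex|Y-Y'|\ge\sum_{i\ge0}\max\{0,\,1-(2i+1)\beta\}\ge\frac1{16\beta}.
\]
Indeed, if $\beta\ge1/2$ the first term is at least $1/8$. Otherwise at least $1/(8\beta)$ of the terms are at least $1/2$. Since $\beta\le\sqrt{3/d}$, we get $\Ex|Y-Y'|\ge\sqrt d/28$. Summing \eqref{eq_levels} over the $|Z|$ values of $j$ and using \eqref{eq_graded} proves the lower bound. The last statement follows from $d\le n$.
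\end{IEEEproof}

\begin{corollary}
Fix $p$ and $s\ge1$. The lattice $\Sub(\Z_{p^s}^n)$ has a transform of distortion $O(\sqrt n)$ into a projective lattice over $\F_p$. Each of its transforms into a projective lattice of another characteristic has distortion at least $c\sqrt n$. Each of its transforms into a Boolean lattice has distortion at least $cn$.
\end{corollary}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm_gray}. The submodules annihilated by $p$ form an isometric copy of $\PP_p(n)$. So the other claims follow from part 1) of Theorem~\ref{thm_main}, and from part 2) with $m=1$.
\end{IEEEproof}

\section{Conclusion}

The difference between distributive and non-distributive lattices is not the only one that the metric of a lattice scheme detects. The subspace distance over a finite field also determines the characteristic. It does so even when distances may change by a factor $o(\sqrt n)$ and the dimension of the target is unrestricted. For finite geometric modular targets, we found the optimal order of the distortion when the factors of the right characteristic are allowed a height $m$ between $\sqrt n$ and $n$.

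Two questions remain open. The first is the exact order of the distortion between two different finite characteristics, which lies between $c\sqrt n$ and the trivial $n$ of Example~\ref{ex_trivial}. By Example~\ref{ex_rm}, a better order cannot come from improving the separation lemma alone. The second is whether the distortion in Theorem~\ref{thm_gray} is optimal for $\Z_4^n$. Our square-root bound does not apply there when the target has characteristic $2$.

\end{document}
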